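\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Features, Examples, or Both?\\ The Communication Complexity of Parallel Regularized Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn a linear predictor on a parallel machine one must decide how to divide the data and how often to communicate. We determine the cost of both decisions. If an $n\times n$ data matrix is divided over a $p\times q$ grid of nodes and the condition number is $\kappa\ge n$, then solving the problem in about $R$ rounds takes
\[
(p+q)\sqrt{n\kappa}+\min\{n,\kappa/R^2\}^2
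\]
bits, up to subpolynomial factors. The upper bound covers all smooth losses and all separable strongly convex regularizers. The lower bound holds for arbitrary randomized protocols, in a polynomial range of the parameters. In that range, dividing the data among $s$ nodes by features or by examples costs $\sqrt s$ times more than dividing it by both, whatever algorithm is used.
\end{abstract}

\section{Introduction}

Let $V$ be a data matrix whose rows $v_1,\dots,v_n$ have norm at most $1$. To keep a single size parameter, we take the number of features to be $n$ as well. We wish to minimize
\begin{equation}\label{eq:P}
P(x)=\frac1n\sum_{i=1}^n \ell_i(v_i^\top x)+\sum_{j=1}^n\psi_j(x_j).
\end{equation}
Each loss $\ell_i$ is convex, nonnegative and $(1/\gamma)$-smooth, with $\ell_i(0)\le1$. Each $\psi_j$ is closed, $\lambda$-strongly convex and minimized at $0$. Logistic regression with an elastic net penalty is one example. Ridge regression is the case $\ell_i(z)=\frac12(z-y_i)^2$ with $|y_i|\le 1$, and $\psi_j(z)=\frac\lambda2z^2$. We write $\kappa=1/(\lambda\gamma)$ and call $x$ $\epsilon$-accurate if $P(x)\le\min P+\epsilon$.

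Ignoring logarithms, stochastic dual coordinate ascent (SDCA) needs $n+\kappa$ cheap iterations, and accelerated gradient descent (AGD) needs $\sqrt\kappa$ expensive ones. Shalev-Shwartz and Zhang \cite{SZ} introduced a mini-batch method, ASDCA, that lies between the two. They compared the three methods on $s$ nodes, with the data divided either by features or by examples, and observed that the best choice depends on the price of a round relative to the price of a bit. Their comparison concerns three particular algorithms. It leaves open how much communication is really needed for a given division of the data and a given number of rounds.

This paper answers that question. The main work is a lower bound that makes no assumption on what the nodes compute or send. The matching algorithm samples examples and features in turn, and we describe it first.

Call $(A,f,g)$ a \emph{problem} if the scalar functions $f_i$ are convex and $1$-smooth and the $g_j$ are closed and $1$-strongly convex. Its objective is
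\[
F(x)=\sum_i f_i(A_ix)+\sum_jg_j(x_j)=f(Ax)+g(x).
\]
Rescaling turns \eqref{eq:P} into a problem with $A=V\sqrt{\kappa/n}$, so $\|A\|_F^2\le\kappa$. The \emph{dual} of $(A,f,g)$ is the problem $(-A^\top,g^*,f^*)$. Its solution $u$ gives the primal solution $\nabla g^*(-A^\top u)$.

Given a distribution $\pi$ on the rows, let $\phi_i(x)=f_i(A_ix)/\pi_i$ and $\phi=\E_{i\sim\pi}\phi_i$. For a sample $S=(i_1,\dots,i_r)$ and an anchor $z$, define
\begin{equation}\label{eq:FS}
F_{S,z}(x)=\frac1r\sum_{l=1}^r\Big[\phi_{i_l}(x)-\ip{\nabla\phi_{i_l}(z)-\nabla\phi(z),x}\Big]+g(x).
\end{equation}
This is again a problem. Its matrix has the rows $A_{i_l}/\sqrt{r\pi_{i_l}}$ and does not depend on $z$, $f$ or $g$.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\centerline{\textbf{\texttt{Procedure Solve}}$(j;A,f,g)$}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{Parameters} $\omega_j,T_j,L_j,\sigma_j$; samples $S_1,\dots,S_{L_j}$, \emph{drawn once and reused in all calls}\\
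\textbf{If} $j=j_*$: solve the problem at a single node and return\\
\textbf{Initialize} $x=y=0$\\
\textbf{Repeat} $T_j$ times:\\
\>Let $F'$ be $F+\frac{\omega_j-1}{2}\|\cdot-y\|^2$, written in the variable $\sqrt{\omega_j}\,x$, and let $z=0$\\
\>For $l=1,\dots,L_j$:\\
\>\>Call \texttt{Solve}$(j+1;\cdot)$ on the dual of $F'_{S_l,z}$ and set $z$ to the primal point\\
\>$x^+=z/\sqrt{\omega_j}+\xi$, where $\xi\sim N(0,\sigma_j^2I)$\\
\>$y=x^++\frac{\sqrt{\omega_j}-1}{\sqrt{\omega_j}+1}(x^+-x)$ and $x=x^+$\\
\textbf{Return} $x$
\end{tabbing}
\end{minipage}}
\end{center}

Section~\ref{sec:main} states the theorem. Section~\ref{sec:par} sets the parameters of the procedure and counts its communication. Section~\ref{sec:proof} proves its correctness and the lower bound. Section~\ref{sec:rel} discusses earlier work and what remains open.

\section{Main Results}\label{sec:main}

In a $p\times q$ \emph{grid}, the examples are divided evenly into $p$ groups and the features into $q$ groups. Each of the $s=pq$ nodes holds one block of $V$. Division by features is the case $p=1$, and division by examples is the case $q=1$.

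The scalar functions $\ell_i,\psi_j$ are known to all nodes. Local computation is free and randomness may be shared. In a round, any node may send a message to any other. We count the total number of bits in the worst case, including headers that give the round, sender, recipient and length of each message. A fixed node outputs the solution. Our lower bound holds even if every message is posted on a public board and charged only once.

\begin{theorem}\label{thm:main}
There is a constant $c_0$ for which the following holds for all large $n$. Let $\kappa\ge n$, $R\ge1$, $\epsilon\in(0,1)$, and
\[
B^*=(p+q)\sqrt{n\kappa}+\min\{n,\kappa/R^2\}^2 .
\]
\begin{enumerate}
\item[(i)] An $\epsilon$-accurate solution of \eqref{eq:P} can be found with probability at least $2/3$ using $\tilde O(R)$ rounds and $\tilde O(B^*)$ bits. Here $\tilde O$ hides a factor $(\log(\kappa/\epsilon))^{O(\log\log n)}$.
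\item[(ii)] Assume $p+q\ge\log^3n$, $(p+q)\sqrt{\kappa/n}\le n^{1/6}$ and $\epsilon\le n^{-c_0}$. Every $R$-round protocol that finds an $\epsilon$-accurate solution of ridge regression with probability at least $2/3$ uses at least $B^*/\log^{O(1)}n$ bits.
\end{enumerate}
\end{theorem}

We discuss the bound in the range of part (ii), with $\epsilon=n^{-c_0}$. All hidden factors are then $n^{o(1)}$.

The first term is the price of the division, and no number of rounds removes it. With division by features or by examples, the average node must send $\sqrt{n\kappa}$ bits however many nodes there are. On a square grid this drops to $\sqrt{n\kappa/s}$, and no grid does better.

The second term is the price of having few rounds. It does not depend on the grid. If a round costs as much as $\alpha\ge 1$ bits, then optimizing over $R$ gives the total cost
\[
(p+q)\sqrt{n\kappa}+\alpha+\min\{n^2,\ \alpha^{4/5}\kappa^{2/5}\}.
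\]

Table~\ref{tab} treats the common choice $\lambda=1/n$, $\gamma=1$. The mini-batch bounds stop at $\sqrt n$ rounds, whereas the optimal number of bits is attainable in fewer than $n^{1/4}$ rounds.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}\hline
Algorithm & division & rounds & total bits\\\hline
SDCA & features & $n$ & $sn$\\
ASDCA with mini-batch size $m$ \cite{SZ} & features & $n/\sqrt m$ & $sn\sqrt m$\\
AGD & examples & $\sqrt n$ & $sn\sqrt n$\\
Katyusha with mini-batch size $\sqrt n$ \cite{AZ} & features & $\sqrt n$ & $sn$\\
Theorem~\ref{thm:main} & features or examples & $(n/s)^{1/4}$ & $sn$\\
Theorem~\ref{thm:main} & square grid & $(n/\sqrt s)^{1/4}$ & $\sqrt s\,n$\\\hline
\end{tabular}
\caption{The case $\kappa=n$, up to $n^{o(1)}$ factors. In the last two rows the bits are optimal for the division, and the rounds are optimal for that many bits.}\label{tab}
\end{table}

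\section{Parallel Implementation}\label{sec:par}

Let $r=\min\{n,\lceil\kappa/R^2\rceil\}$ and $n_i=\max\{r,\lceil 2n\cdot2^{-2^i}\rceil\}$. Let $i_*=O(\log\log n)$ be the first index with $n_i=r$. Then $n_0=n$, and
\begin{equation}\label{eq:ni}
n_i\le2\sqrt{2n\,n_{i+1}}\qquad\text{for } i<i_*.
\end{equation}
Set $j_*=2i_*$. At depth $j$ we use samples of size $r_j=n_{\lfloor j/2\rfloor+1}$, and we put
\[
\tau_0=\kappa,\qquad \tau_{j+1}=r_j,\qquad\omega_j=288\,\tau_j/r_j .
\]

Suppose that a matrix $A$ at depth $j$ has $m$ rows and $\|A\|_F^2\le\tau_j$. Its rows are sampled independently, with $\pi_i$ proportional to $\|A_i\|^2+\tau_j/m$ rounded up by a factor of at most $2$. Thus $\pi_i\ge\|A_i\|^2/(4\tau_j)$ and $\pi_i\ge1/(4m)$. The matrix of $F'$ is $A/\sqrt{\omega_j}$, so its components $\phi_i$ are $(r_j/72)$-smooth, and each sampled matrix has squared Frobenius norm at most $\tau_{j+1}$. Dualizing exchanges rows and columns. Hence both dimensions at depth $j$ are at most $n_{\lfloor j/2\rfloor}$.

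Fix large constants $a\ll c$, let $Z_0=(\kappa/\epsilon)^c$ and $Z_{j+1}=Z_j^c$, and set
\[
T_j=\lceil a\sqrt{\omega_j}\log Z_j\rceil,\qquad L_j=\lceil c\log Z_j\rceil,\qquad\sigma_j=Z_j^{-a}.
\]
Note that $\Lambda=\log Z_{j_*}$ is polylogarithmic in $\kappa/\epsilon$. The entries of $V$, the centers $y$, the linear terms in \eqref{eq:FS}, and all transmitted vectors are rounded to precision $Z_{j_*}^{-c}$ and clipped at $\pm Z_{j_*}^{c}$. Each number then takes $O(\Lambda)$ bits. The implementation rests on three facts.
\begin{itemize}
\item Every matrix in the recursion consists of rescaled rows and columns of $V$ or of $V^\top$. Assign each row and column to one of the nodes that hold it. If both dimensions are at most $m$, a matrix-vector product takes $O(1)$ rounds and $O((p+q)m)$ numbers. So does drawing a sample and informing the nodes concerned.
\item The matrices form a tree with $\Lambda^{O(j_*)}$ vertices, which is built in advance, level by level. Each leaf is an $r\times r$ matrix and is sent to a single node \emph{once}.
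\item Every scalar function arises from a public one by $O(j_*+1)$ conjugations, rescalings and additions of quadratics. A call to a leaf is therefore described by $O(r(j_*+1))$ numbers.
\end{itemize}

The number of inner iterations at depth $j$ is $\prod_{i\le j}T_iL_i=\tilde O(\sqrt{\kappa/r_j})$. By \eqref{eq:ni}, they use $\tilde O((p+q)\sqrt{n\kappa})$ bits in total. The leaf matrices add $\tilde O(r^2)$ bits. The number of rounds is $\tilde O(\sqrt{\kappa/r})=\tilde O(R)$ if $r<n$, and $O(1)$ if $r=n$. These are the costs claimed in Theorem~\ref{thm:main}(i).

\section{Proof}\label{sec:proof}

Unmarked matrix norms are operator norms, $P_D$ is the orthogonal projection onto a subspace $D$, and $\tilde\Omega$ hides powers of $\log n$.

\subsection{Correctness of the procedure}

The first lemma shows that one sampled problem halves the error. Its proof is a stability argument in the style of \cite{BE}.

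\begin{lemma}\label{lem:sample}
Let $x^*$ minimize $F$, let $S\sim\pi^r$, and let $x_S$ minimize $F_{S,z}$. Assume that each $\phi_i$ is $L$-smooth with $L=r/72$, and define
\[
e(x)^2=\|x-x^*\|^2+L^{-1}\E_{i\sim\pi}\|\nabla\phi_i(x)-\nabla\phi_i(x^*)\|^2 .
\]
Then $\E\, e(x_S)^2\le e(z)^2/4$.
\end{lemma}
\begin{proof}
Let $\chi_i(x)=\phi_i(x)-\ip{\nabla\phi_i(z),x}$. Replace $i_1$ by an independent index $i'$, and let $x'$ be the new minimizer. Put
\[
\Delta^2=\E\|x_S-x'\|^2,\qquad \beta^2=\E\|\nabla\chi_{i'}(x_S)\|^2=\E\|\nabla\chi_{i_1}(x')\|^2 .
\]
Strong convexity gives $\|x_S-x'\|\le\|\nabla\chi_{i'}(x_S)-\nabla\chi_{i_1}(x_S)\|/r$. Hence $\Delta\le(2\beta+L\Delta)/r$, and so $\Delta\le4\beta/r$. Since $\E F_{S,z}(x_S)\le F(x^*)$, symmetry and convexity give
\[
\E F(x_S)-F(x^*)\le\E[F(x_S)-F_{S,z}(x_S)]=\E[\chi_{i_1}(x')-\chi_{i_1}(x_S)]\le\beta\Delta\le4\beta^2/r .
\]
Smoothness of the $\phi_i$ and strong convexity of $g$ imply $e(x)^2\le2(F(x)-F(x^*))$. With $\bar e^2=\E\, e(x_S)^2$ we also have $\beta\le\sqrt L(\bar e+e(z))$. Therefore $\bar e^2\le(\bar e+e(z))^2/9$, that is, $\bar e\le e(z)/2$.
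\end{proof}

Next we show that the samples can be reused. As in \cite{JKSW}, the added noise hides them from the outer loop. Define the \emph{size} of a problem as $\|\nabla f(0)\|+\|\nabla g^*(0)\|$. A problem and its dual have the same size, and the solution has norm at most $(1+\|A\|)^2$ times the size.

\begin{lemma}\label{lem:rec}
Fix a problem at depth $j$ of size at most $Z_j$. With probability at least $1-1/Z_j$ over the noise and the samples in its subtree, \texttt{Solve} returns a point within $1/Z_j$ of its solution.
\end{lemma}
\begin{proof}
The claim is clear for $j=j_*$. Assume it for $j+1$ and write $Z=Z_j$.

\paragraph{Step 1:} Fix $y$ with $\|y\|\le Z^a$. We show that the inner loop finds the proximal point of $y$ to within $Z^{-2a}$ with probability at least $1-Z^{-2a}$.

The problem $F'$ has size $Z^{O(a)}$. Let $e$ be its error function from Lemma~\ref{lem:sample}, which is $Z^{O(1)}$-Lipschitz. Call an iteration good if its anchor satisfies $e(z)\le Z^{c/2}$ and its recursive call is accurate to $Z^{-c}$. Under the first condition the sampled problem has size at most $Z^c$, so the second fails with probability at most $Z^{-c}$.

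Let $e_l$ be the error after iteration $l$ if all iterations so far were good, and $0$ otherwise. The $l$th anchor is independent of $S_l$ and of its subtree. By Lemma~\ref{lem:sample},
\[
(\E e_l^2)^{1/2}\le\tfrac12(\E e_{l-1}^2)^{1/2}+Z^{O(1)-c},\qquad e_0\le Z^{O(a)},
\]
where the additive term also covers rounding. Since $c\gg a$, Markov's inequality and a union bound over $l$ prove the claim.

\paragraph{Step 2:} Consider the ideal outer loop, in which $x^+$ is the exact proximal point plus noise. This is AGD with inexact gradients on the Moreau envelope of $F$, whose condition number is $\omega_j$. By \cite[Proposition 4]{SLB}, if each step is perturbed by at most $\delta$, then the $t$th iterate is within
\[
O(\omega_j^{3/2})\big(e^{-t/(2\sqrt{\omega_j})}\|x^*\|+\delta\big)
\]
of the solution $x^*$. With probability at least $1-1/(2Z)$ we have $\delta\le Z^{1-a}$. In that case all centers satisfy $\|y\|\le Z^a$, and the output is within $1/Z$ of $x^*$.

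Couple the real and ideal loops maximally at each step. The ideal centers are independent of the samples, so Step 1 applies to each of them. Two Gaussians with covariance $\sigma_j^2I$ and means $Z^{-2a}$ apart have total variation distance at most $Z^{-a}$. The coupling thus adds at most $T_j(Z^{-a}+Z^{-2a})\le1/(2Z)$ to the failure probability.
\end{proof}

\subsection{From protocols to queries}

For the lower bound we work in $\C^N$, where $\log N=\Theta(\log n)$. Let $d$ be a large constant multiple of $\log n$, and let $h$ be a large constant multiple of $d\log n$. Let $\eta$ be a small constant multiple of $(d\log n)^{-2}$.

Consider a random unitary $U$ on a space of dimension $N'\le N$. We call it \emph{clean} if, for every subspace $Q$, the law of $U|_Q$ has relative entropy at most $\eta N\dim Q$ with respect to its law under Haar measure.

\begin{lemma}\label{lem:clean}
Let $U$ be clean and $N'\ge N/2$. Let $\varrho(U)$ be a tensor product of at most $d$ factors, each equal to $U$ or $\bar U$. Then $\|\E\varrho(U)-\E_{\rm Haar}\varrho\|\le1/2$.
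\end{lemma}
\begin{proof}
Fix unit tensors $\xi,\xi'$ and let $\varphi(U)=\re\ip{\xi',\varrho(U)\xi}$. Let $\Sigma$ be the average of the one-factor reduced density matrices of $\xi$, conjugated at the factors $\bar U$. It is positive semidefinite with trace $1$. Replacing one factor at a time gives
\[
|\varphi(U)-\varphi(U')|\le d\,\|(U-U')\Sigma^{1/2}\|_F .
\]
Let $u_1,u_2,\dots$ be the eigenvectors of $\Sigma$, in decreasing order of eigenvalue. Once $Uu_1,\dots,Uu_m$ are fixed, $\varphi$ is $d/\sqrt{m+1}$-Lipschitz. Let $\varphi_m$ be its Haar expectation given these vectors.

A centered $1$-Lipschitz function on the unitary group $\mathrm U(l)$ is subgaussian with variance $O(1/l)$ \cite{MM}. So for $m\le N'/2$ and $m<m'\le4(m+1)$, Jensen's inequality shows that $\varphi_{m'}-\varphi_m$ is subgaussian under Haar measure, with variance $O(d^2/((m+1)N))$. It depends only on $Uu_1,\dots,Uu_{m'}$, whose relative entropy is at most $\eta Nm'$. The Donsker--Varadhan inequality gives
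\[
\E[\varphi_{m'}-\varphi_m]=O(d\sqrt\eta).
\]
We can pass from $m=0$ to $m=N'$ in $O(\log N)$ such steps, and the claim follows from the choice of $\eta$.
\end{proof}

Suppose now that $2h$ players hold independent Haar unitaries $U_1,\dots,U_{2h}\in\mathrm U(N)$, and let $W=U_{2h}\cdots U_1$. There may be further players with independent inputs $X_1,X_2,\dots$. The next lemma replaces a protocol by a short sequence of block queries to $W$.

\begin{lemma}\label{lem:sim}
Consider a deterministic board protocol with $R$ rounds and $B$ bits, whose transcript determines a vector $\hat x\in\C^N$. One can reveal the transcript and some additional information in $2R+1$ phases, maintaining a subspace $D$ on which $W$ is known, so that the following hold.
\begin{enumerate}
\item[(a)] Given the history, the inputs are independent. At the end $\hat x\in D$ and $\E\dim D\le1+(B+1)/(\eta N)$. The final laws of the $X_j$ have total expected relative entropy at most $B+1$ with respect to their priors.
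\item[(b)] The subspace $D$ starts at $\{0\}$ and changes only through one query at the end of each phase. A \emph{forward} query is a projection $Q$ with range in $D^\perp$, and its answer is $Y=WQ$. A \emph{backward} query has range in $(WD)^\perp$, and its answer is $Y=QW$.
\item[(c)] Suppose $\dim D\le N/2$, and condition on the $X_j$ and on the history before an answer. Every monomial of degree at most $d$ in the entries of $Y,\bar Y$ has expectation within $N^{2d}2^{-h}$ of its value for a Haar matrix $W$ with the known restriction to $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide the players into two sides, $1,\dots,h$ and $h+1,\dots,2h$. Between phases, each $U_i$ is revealed on the subspace $U_{i-1}\cdots U_1D$. Its \emph{residual} is its restriction to the orthogonal complement. A round of the protocol becomes a phase of the first side followed by a phase of the second. The further players post their messages at the start of the round. A phase has three parts.
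\begin{enumerate}
\item The players of the active side post their messages.
\item While some residual on this side is not clean, reveal it on a violating subspace. Then reveal the other matrices of this side along the images and preimages of that subspace.
\item Reveal the matrices of the other side along the new part of the chain. This answers a forward query if the first side is active, and a backward query otherwise.
\end{enumerate}
Violating subspaces form an open set, by lower semicontinuity of relative entropy, so they can be chosen measurably. In one last phase, the first side is revealed along $\hat x$ instead of speaking, and parts 2 and 3 follow.

Each revealed item is a function of the history and of one input. This preserves independence. Consider the sum of the relative entropies of the residuals with respect to Haar measure. Messages raise its expectation by at most the entropy of the transcript, which is at most $B+1$. The same holds for the $X_j$. By the chain rule, revealing a restriction lowers the expected sum by the relative entropy of that restriction. This is always nonnegative, and in part 2 it is at least $\eta N$ for each new dimension. This proves (a) and (b).

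Just before part 3, the $h$ residuals of the inactive side are independent and clean. Identify them with elements of $\mathrm U(N-\dim D)$ by fixing bases. The projection $\Pi=\E_{\rm Haar}\varrho$ satisfies $\Pi\varrho(U)=\varrho(U)\Pi=\Pi$. For the product of the residuals, $\E\varrho-\Pi$ is therefore a product of $h$ operators, each of norm at most $1/2$ by Lemma~\ref{lem:clean}. Each entry of $Y$ is a known linear combination of at most $N^2$ entries of this product, with coefficients of modulus at most $1$. This proves (c).
\end{proof}

\subsection{The cost of few rounds}

Fix $2\le k\le N$, let $\rho=1-1/k$, and fix a unit vector $b$. We follow the resolvent of the known part of $W$. Define
\[
W_0=WP_D,\qquad G=(I-\rho W_0)^{-1},\qquad E_1=I-W_0^*W_0,\qquad E_2=I-W_0W_0^* .
\]
Direct multiplication gives
\begin{equation}\label{eq:energy}
G+G^*-I=(1-\rho^2)G^*G+\rho^2G^*E_1G=(1-\rho^2)GG^*+\rho^2GE_2G^* .
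\end{equation}
Taking the trace, and the quadratic form at $b$, we obtain
\[
\Phi:=\|E_1G\|_F^2=\|GE_2\|_F^2,\qquad \Psi:=2\re\ip{b,Gb}-1\ge\|E_1Gb\|^2/4 .
\]
Initially $\Phi=N$ and $\Psi=1$. A superscript $+$ marks values after an answer.

\begin{lemma}\label{lem:step}
There are constants $c_1,C$ such that, for a query of rank $m$ with $\dim D+m\le c_1N$,
\[
\E\Psi^+\le\Psi,\qquad\E\Phi^+\le(1+Cm/N)\Phi,\qquad\E\|G^+b\|^2\le\|Gb\|^2+C\Phi\Psi/N,
\]
each up to an additive $N^{-10}$.
\end{lemma}
\begin{proof}
Let $\Theta=E_1GE_2$. If $y=E_2y$, then $z=Gy$ is the orthogonal sum $y+\rho W_0z$, so $\|E_1z\|\le\|y\|$. Thus $\|\Theta\|\le1$. Since $W_0^+=W_0+Y$ and $Y=E_2YE_1$,
\begin{equation}\label{eq:series}
G^+=G+\sum_{j\ge0}\rho^{j+1}GY_jG,\qquad Y_j=Y(\Theta Y)^j .
\end{equation}

\paragraph{Step 1:} Suppose that the query is forward and its answer is exactly Haar. The law of $Y$ is invariant under multiplication by a phase. So the terms of the series have mean zero and are uncorrelated, and $\E\Psi^+=\Psi$. A union bound over a net of size $e^{O(m)}$ shows that $\|Q\Theta Y\|\le1/2$ with probability $1-e^{-\Omega(N)}$, if $c_1$ is small.

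Fix vectors $u,w$. Let $z_0=Qw$ and $z_{i+1}=Q\Theta Yz_i$, so that $Y_jw=Yz_j$. Apply Gram--Schmidt to $z_0,\dots,z_j$ to get at most $j+1$ orthonormal vectors $\xi_i$. Each $\xi_i$ is determined by the images of the earlier ones. Given those images, $Y\xi_i$ is uniform on the unit sphere of a subspace of dimension at least $N/2$. When $\|Q\Theta Y\|\le1/2$, we have $|\ip{u,Yz_j}|^2\le4^{-j}\|Qw\|^2\sum_i|\ip{u,Y\xi_i}|^2$. Hence
\begin{equation}\label{eq:Yj}
\E|\ip{u,Y_jw}|^2\le\Big(\frac{2(j+1)}{4^jN}+e^{-\Omega(N)}\Big)\|E_2u\|^2\|Qw\|^2 .
\end{equation}
Summing in \eqref{eq:series} yields
\begin{equation}\label{eq:bil}
\E|\ip{u,(G^+-G)w}|^2\le O(1/N)\,\|E_2G^*u\|^2\,\|QGw\|^2 .
\end{equation}
Sum \eqref{eq:bil} over an orthonormal basis of vectors $u$. Taking $w=b$ gives the third inequality. Summing also over the columns $w$ of $E_2$ gives the second, because $\Phi^+\le\|G^+E_2\|_F^2$ and $\|Q\Theta\|_F^2\le m$.

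\paragraph{Step 2:} A backward query is a forward query for $W^*$, and taking adjoints preserves $\Phi$ and $\Psi$. This gives the first two inequalities. The right side of \eqref{eq:bil} becomes $O(1/N)\|QG^*u\|^2\|E_1Gw\|^2$ with $Q\preceq E_2$, which gives the third.

\paragraph{Step 3:} For the true law of $Y$, truncate \eqref{eq:series} before the term $L=\lfloor d/2\rfloor-1$. The remainder has norm at most $k^3\|Y_L\|_F$. By \eqref{eq:Yj} and Lemma~\ref{lem:sim}(c), $\E\|Y_L\|_F^2\le N^{-100}$ under both laws. After truncation, each of $\Psi^+$, $\|G^+b\|^2$, $\|G^+E_2\|_F^2$ and $\|E_1G^+\|_F^2$ is a polynomial in $Y,\bar Y$ of degree at most $d$, whose coefficients have total modulus $N^{O(d)}$. By Lemma~\ref{lem:sim}(c) and the choice of $h$, the expectations under the two laws differ by at most $N^{-10}$ in all.
\end{proof}

\begin{lemma}\label{lem:rounds}
Let $k=C'R=o(N)$ for a large constant $C'$, and let $x^\circ=(I-\rho W)^{-1}b$. Suppose that with probability at least $2/3$, the transcript of an $R$-round protocol determines $\hat x$ with $\|(I-\rho W)\hat x-b\|\le\|x^\circ\|/(4k)$. Then $B=\Omega(\eta N^2)$.
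\end{lemma}
\begin{proof}
Suppose that $B$ is at most a small multiple of $\eta N^2$. Stop the simulation before a query that would make $\dim D>c_1N$, or as soon as $\Phi>KN$ or $\Psi>K$, where $K$ is a large constant. By Lemma~\ref{lem:step}, $\Psi$ and $\Phi e^{-C\dim D/N}$ are nonnegative supermartingales, up to a total drift of $N^{-9}$. Together with Lemma~\ref{lem:sim}(a), this shows that we stop early with probability at most $0.05$. At the stopping time, $\E\|Gb\|^2\le2+CK^2(2R+1)$. Hence the final resolvent has $\|Gb\|^2=O(R)$ with probability at least $0.9$.

On success we have $W_0\hat x=W\hat x$, and both resolvents have norm at most $k$. So $Gb$ and $x^\circ$ are both within $\|x^\circ\|/4$ of $\hat x$, and $\|Gb\|\ge\|x^\circ\|/2$.

It remains to bound $\|x^\circ\|$ from below. For $j\ge 1$ we have $\E|\tr W^j|^2=\min\{j,N\}$ \cite{DE}, and so
\[
\E|\ip{b,W^jb}|^2=\frac{N+\E|\tr W^j|^2}{N(N+1)}\le\frac2N .
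\]
Phase invariance gives $\E|\ip{b,x^\circ}-1|^2\le2k/N$. By \eqref{eq:energy} with $D=\C^N$, we have $(1-\rho^2)\|x^\circ\|^2=2\re\ip{b,x^\circ}-1$. Thus $\|x^\circ\|^2\ge k/4$ with probability $1-o(1)$. For large $C'$ this is a contradiction.
\end{proof}

\subsection{The cost of many nodes}

We now add a Gaussian matrix whose columns are spread over many players. We will show that a successful protocol learns the images of about $k$ vectors whose mass is spread evenly over these players. For each such image, a typical player must reveal $\Omega(N)$ bits. The first of these claims rests on a fact about triangular matrices.

\begin{lemma}\label{lem:tri}
Let $\theta=10^{-4}$. Let $K$ be a strictly upper triangular $t\times t$ matrix with $\|K\|\le1$, and let $T$ be the number of its singular values above $1-\theta$. Then $\|(I-K)^{-1}\|=O((T+1)\log^3(2t))$.
\end{lemma}
\begin{proof}
Let $\Gamma(K)=(I-K)^{-1}+(I-K^*)^{-1}-I$. It equals $(I-K^*)^{-1}(I-K^*K)(I-K)^{-1}$, so it is positive semidefinite. Its trace is $t$.

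Obtain $K'$ from $K$ by setting the $T$ large singular values to zero. Then $\|\Gamma(K')\|\le2/\theta$. For $j\ge1$ we have $\tr K^j=0$, and hence $|\tr K'^j|\le\min\{jT,\,t(1-\theta)^j\}$. So $\Gamma(K)-\Gamma(K')$ has trace $O((T+1)\log^2(2t))$. This difference has rank at most $2T$, and its eigenvalues are at least $-2/\theta$. It follows that $\|\Gamma(K)\|=O((T+1)\log^2(2t))$.

Finally, $(I-K)^{-1}$ is the upper triangular part of $\Gamma(K)$. Taking this part increases the norm by a factor $O(\log(2t))$ \cite{KP}.
\end{proof}

\begin{lemma}\label{lem:nodes}
Let $k\ge\log^4n$ and $(\bar sk)^5=o(N)$. Let $X$ be an $N\times N$ matrix of independent centered complex Gaussians of variance $2/N$. Divide its columns among $\bar s$ further players, at most $2N/\bar s$ each. Suppose that with probability at least $1/2$, the transcript determines a unit vector $\hat x$ with $\|(X-W)\hat x\|\le1/k$. Then $B=\tilde\Omega(\bar sNk)$.
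\end{lemma}
\begin{proof}
We may assume $B\le10^{-3}\eta\bar sNk$. By Lemma~\ref{lem:sim}(a), the final dimension $t=\dim D$ is at most $\bar sk$ with probability at least $0.99$. We work on this event.

Let $P_j$ project onto the coordinates of the $j$th Gaussian player. Let $\Pi$ project onto the graph $\{(x,Xx)\}\subset\C^N\oplus\C^N$, and let $J=2\Pi-I$. The first diagonal block of $\Pi$ is $(I+X^*X)^{-1}$. The integral of $1/(1+2x)$ against the Marchenko--Pastur law on $[0,4]$ is $1/2$, and the trace of this block differs from $N/2$ by $O(1)$ in probability \cite{BS}. Also $\tr J=0$. So with probability $1-o(1)$, both diagonal blocks of $J$ have trace at most $\sqrt N$ in absolute value, and $\|X\|\le3$.

\paragraph{Step 1:} We first show that the answers are generic. Before each answer, choose an orthonormal basis of the range of the query. A basis vector $v$ of a forward query gives the pair $a=(v,0)$, $e=(0,Wv)$. A basis vector $v$ of a backward query gives $a=(0,v)$, $e=(W^*v,0)$. List these vectors in order of time as the columns of matrices $\ba$ and $\be$. Together they form an orthonormal basis of $D\oplus WD$.

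Let $H$ be a Hermitian matrix of norm at most $1$ that depends only on $X$. Consider the queries that keep $\dim D\le\bar sk$, a condition that is decided before each answer. Lemma~\ref{lem:sim}(c) and the second and fourth moments of Haar columns show that each of the following has second moment $O(1/N)$:
\begin{itemize}
\item $\ip{e_i,Ha_j}$ for $j\le i$, since $a_j$ is known before $e_i$ is revealed;
\item $\ip{e_i,He_j}$ for $j\ne i$;
\item $\ip{e_i,He_i}$ minus the normalized trace of the diagonal block of $H$ in which $e_i$ lies.
\end{itemize}
In the last item, removing the known subspace changes the normalized trace by only $O(\bar sk/N)$.

Let $L=(I,0)\Pi$. Apply these bounds to $H=J$ and to the $\bar s$ matrices $H=L^*P_jL$, whose traces are at most $2N/\bar s$. Put $\zeta=1/(10k)$. Since $(\bar sk)^5=o(N)$, Markov's inequality shows that with probability $1-o(1)$,
\begin{equation}\label{eq:generic}
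\|\be^*J\be\|\le\zeta,\qquad\|P_jL\be\|^2\le3/\bar s\ \text{ for all } j,
\end{equation}
and the part of $\be^*J\ba$ on and below the diagonal has norm at most $\zeta$. Delete this part and divide by $1+\zeta$. We obtain a strictly upper triangular $K$ with $\|K\|\le1$ and $\|K-\be^*J\ba\|\le2\zeta$.

\paragraph{Step 2:} Next we find many evenly spread vectors with nearly known images. Since $\hat x\in D$, we can write $z=(\hat x,W\hat x)=(\ba+\be)u$ with $\|u\|=1$. On success, $z$ is within $1/k$ of the graph of $X$, so $\|(I-J)z\|\le2/k$. Multiplying by $\be^*$ gives $\|(I-K)u\|\le2/k+3\zeta\le3/k$. By Lemma~\ref{lem:tri}, $\be^*J\ba$ has $T=\Omega(k/\log^3n)$ singular values above $1-2\theta$.

Let the columns of $O$ be the corresponding left singular vectors. For a unit vector $e$ in the range of $\be O$, the vector $Je$ is within $2\sqrt\theta$ of the range of $\ba$. So $\Pi e=(e+Je)/2=(Le,XLe)$ is within $\sqrt\theta$ of $D\oplus WD$. Moreover $\|\Pi e\|^2\ge1/3$ by \eqref{eq:generic}, and hence $\|Le\|^2\ge1/30$. The $N\times T$ matrices $C=L\be O$ and $C'=P_DC$ have norm at most $1$ and satisfy
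\begin{equation}\label{eq:C}
\|C\|_F^2\ge\frac T{30},\qquad\|P_jC\|^2\le\frac3{\bar s},\qquad\|C-C'\|\le\sqrt\theta,\qquad\|P_{(WD)^\perp}XC'\|\le4\sqrt\theta .
\end{equation}

\paragraph{Step 3:} We show that the contributions of different players cannot cancel. Condition on the final history, and on nothing else. The matrices $Z_j=XP_jP_D$ are then independent. Let $\Sigma_j=\E Z_jZ_j^*$ and $\Sigma=\sum_j\Sigma_j$. With probability at least $0.99$ over the history, the conditional expectation of $\|X\|^2$ is at most $10^3$, and then $\tr\Sigma=O(t)$.

Let $P$ project onto the orthogonal complement of $WD$ and of the top $\lfloor N/20\rfloor$ eigenvectors of $\Sigma$. It has rank at least $0.9N$, and $\|P\Sigma P\|=O(t/N)$. By independence,
\[
\E\Big\|\sum_{i\ne j}Z_i^*PZ_j\Big\|_F^2\le\bar s^2\sum_{i\neq j}\tr(P\Sigma_iP\Sigma_j)\le\bar s^2\tr\big((P\Sigma P)^2\big)=O(\bar s^2t^2/N)=o(1).
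\]
So with conditional probability $1-o(1)$,
\begin{equation}\label{eq:add}
\|PXx\|^2\ge\sum_j\|PXP_jx\|^2-\theta\|x\|^2\qquad\text{for all }x\in D.
\end{equation}

\paragraph{Step 4:} Finally we count information. Let $m_j$ be the number of singular values below $1$ of $PX$ restricted to $P_jD$. Let $Q_j\preceq P_j$ project onto the corresponding right singular vectors, and let $Q=\sum_jQ_j$. Then $\sum_j\|PXP_jx\|^2\ge\|(I-Q)x\|^2$ for $x\in D$. Applying \eqref{eq:add} to the columns of $C'$ gives $\|(I-Q)C'\|_F^2\le17\theta T$. By \eqref{eq:C},
\[
\sqrt{T/30}\le\|C\|_F\le\|QC\|_F+(\sqrt{17}+1)\sqrt{\theta T},\qquad\|QC\|_F^2\le\frac3{\bar s}\sum_jm_j .
\]
Thus $\sum_jm_j=\Omega(\bar sT)$. All the events used so far hold together with probability at least $1/4$.

For an upper bound, fix a history with $t\le\bar sk$, which fixes $P$ and $P_jD$. Under the Gaussian \emph{prior}, the singular values $\sigma_i$ of the restricted matrix all exceed $1.2$ with probability $1-o(1)$. The function $(\sum_i(1.2-\sigma_i)_+^2)^{1/2}$ is $1$-Lipschitz in Frobenius norm, has median $0$, and is at least $\sqrt{m_j}/5$. Gaussian concentration gives $\E_{\rm prior}\exp(c_2Nm_j)\le2$ for some constant $c_2>0$. By the Donsker--Varadhan inequality and Lemma~\ref{lem:sim}(a),
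\[
\E\Big[\mathbf 1[t\le\bar sk]\sum_jm_j\Big]=O\big((B+\bar s)/N\big).
\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
The costs in part (i) were counted in Section~\ref{sec:par}. The rescaled problem \eqref{eq:P} has size at most $\sqrt2$. By strong convexity, rounding $V$ moves its solution by at most $1/Z_0$. By Lemma~\ref{lem:rec}, with probability at least $2/3$ the procedure returns $x$ within $2/Z_0$ of the solution. The output node collects a rounded copy $z$ of $-A^\top\nabla f(Ax)$ and returns $\nabla g^*(z)$, in the original scale. At this point $F$ has a subgradient of norm $O(\kappa^2/Z_0)$, so the point is $\epsilon$-accurate. We turn to part (ii).

\paragraph{Step 1:} We embed a cyclic system in ridge regression. Given $N\times N$ matrices $X,T_1,\dots,T_m$ with $\|T_i\|\le1$ and $m\le2h+1$, define $M$ on vectors $x=(x_0,\dots,x_{m-1})$ by
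\[
(Mx)_0=Xx_0-T_mx_{m-1},\qquad(Mx)_i=x_i-T_ix_{i-1}\quad(1\le i<m).
\]
If $Mx=(b,0,\dots,0)+e$, then elimination gives
\begin{equation}\label{eq:elim}
\|(X-T_m\cdots T_1)x_0-b\|\le\sqrt m\|e\|,\qquad\|x_i\|\le\|x_0\|+\sqrt m\|e\| .
\end{equation}

Regard $M$ as a real matrix. If $\|X\|\le3$, then $\|M\|\le4$. Take as examples the rows of $M/5$, with labels $y/5$ where $\|y\|\le5$. Repeat each example $\nu$ times and pad with zeros. Here $\nu hN$ is at most a small multiple of $n$. The ridge objective is then proportional to
\[
\|Mx-y\|^2+\mu\|x\|^2,\qquad\mu=\frac{25n}{\nu\kappa}.
\]
We can do the same with $M^*$ in place of $M$. An $\epsilon$-accurate solution is within $\sqrt{2\kappa\epsilon}$ of the minimizer. This is an arbitrarily small power of $1/n$ when $c_0$ is large.

A player will be a union of column groups of the grid if $q\ge p$, and of row groups otherwise. There are $\max\{p,q\}\gg h$ groups available. After each reduction we fix the random bits by averaging.

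\paragraph{Step 2:} We prove $B=\tilde\Omega((p+q)\sqrt{n\kappa})$. Let $X$ be Gaussian as in Lemma~\ref{lem:nodes}, and let $(T_1,\dots,T_m)=(I,U_1,\dots,U_{2h})$. Then $X,U_1,\dots,U_{2h}$ lie in different block columns of $M$. Let $\nu$ be a large power of $\log n$ and $N=\Theta(n/(h\nu))$. Spread the block column of $X$ over $\bar s=\lfloor\max\{p,q\}/2\rfloor$ groups, and divide the other groups among the remaining block columns. The data matrix is built from $M$ if $q\ge p$, and from $M^*$ otherwise.

In both cases, one ridge solve and one matrix-vector product apply $S=\mu(M^*M+\mu I)^{-1}$ to a public vector $x$. In the first case, subtract from $x$ the solution with labels $Mx$. In the second, take the residual of the solution with labels $x$. We make each solve reliable by posting $O(\log n)$ independent outputs and taking coordinatewise medians.

The eigenvalues of $W^*X$ form a determinantal process whose intensity near $1$ is $(1+o(1))N/(2\pi)$ \cite{Gin}. Their number within distance $\sqrt\mu$ of $1$ has mean $\Theta(N\mu)\to\infty$, and its variance is at most its mean. So with probability $1-o(1)$,
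\[
\sigma_{\min}(M)\le\sigma_{\min}(X-W)\le\sqrt\mu,
\]
and then $\|S\|\ge1/2$. Eigenvalues of $S$ above $1/4$ correspond to singular values of $M$ below $\sqrt{3\mu}$. Hence $O(\log n)$ steps of the power method, from a random vector of norm $1/2$, give $x\neq0$ with $\|Mx\|\le2\sqrt\mu\|x\|$ with probability $1-o(1)$. The inexact solves are harmless for large $c_0$: their errors add up since $\|S\|\le1$, while the iterates shrink only polynomially.

By \eqref{eq:elim}, $\|(X-W)x_0\|\le\|x_0\|/k$ with $k=1/(4m\sqrt\mu)=\Theta(\sqrt{\nu\kappa/n}/h)$. Our assumptions give $\bar sk\le n^{1/6+o(1)}$, so Lemma~\ref{lem:nodes} applies. It yields
\[
O\big(B\log^2n+\bar shN\log^3n\big)\ge\tilde\Omega(\bar sNk).
\]
The second term on the left is negligible when $\nu$ is a large enough power of $\log n$. Since $Nk=\tilde\Omega(\sqrt{n\kappa})$, the claim follows.

\paragraph{Step 3:} We prove $B=\tilde\Omega(r^2)$ for $r=\min\{n,\kappa/R^2\}$. By Step 2 we may assume $r\ge\sqrt n$. Since $\kappa\le n^{4/3}$, this gives $R\le n^{5/12}$. Let $k=C'R$, let $N$ be a small multiple of $r/h^3$, and let $\nu=\Theta(n/(hN))$. Take $X=I$ and $(T_1,\dots,T_m)=(U_1,\dots,U_{2h-1},\rho U_{2h})$. Then $k=o(N)$ and $\mu=O(hN/\kappa)\le1/(16m^2k^2)$. The $U_i$ lie in different block rows and in different block columns, so in either case they can be given to different players.

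Let $y=(b,0,\dots,0)$. We have $\|M^{-1}y\|=\sqrt m\|x^\circ\|$, and \eqref{eq:elim} gives $\|M^{-1}\|\le2mk$. The residual of the ridge solution has norm
\[
\mu\|(MM^*+\mu I)^{-1}y\|\le\mu\|M^{-1}\|\,\|M^{-1}y\|\le\frac{\|x^\circ\|}{8k\sqrt m}.
\]
By \eqref{eq:elim} and $\|x^\circ\|\ge1/2$, the block $x_0$ of an $\epsilon$-accurate solution meets the requirement of Lemma~\ref{lem:rounds}. Posting it takes one more round and $O(N\log n)$ bits. Hence $B=\Omega(\eta N^2)=\tilde\Omega(r^2)$.
\end{proof}

\section{Discussion and Related Work}\label{sec:rel}

We have determined how the communication needed for \eqref{eq:P} depends jointly on the condition number, the number of rounds, the number of nodes and the shape of the grid.

Arjevani and Shamir \cite{AS} proved round lower bounds for division by examples, and Chen, Luo and Zhang \cite{CLZ} did so for division by features. Both restrict the iterates to a linear span, and \cite{AS} asks for multi-round bounds without such a restriction. Unrestricted bounds on bits appear in \cite{TL,KA,VWW,Gha}. They depend on the dimension, the number of nodes and the precision, and none of them grows polynomially with the condition number; \cite{KA} raises this dependence as a question. Tight bounds for algorithms that use only matrix-vector products are proved in \cite{BHSW,DEM}.

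Two-dimensional division is standard in parallel linear algebra, and it is used for learning in \cite{XYLC}. The usual lower bounds in that area, such as \cite{BDHS}, concern algorithms that perform a prescribed set of arithmetic operations. The contribution here is that one-dimensional division loses a factor $\sqrt s$ for \emph{every} algorithm. Devarakonda et al.\ \cite{DFDM} trade bits for rounds by sending Gram matrices of mini-batches. In their scheme, dividing the rounds by a factor multiplies the bits by the same factor.

Several of our tools come from earlier work. The sampled problem \eqref{eq:FS} is the local problem of DANE \cite{SSZ}, and the outer loop is the accelerated proximal point method, used as in \cite{FGKS}. Reusing samples by adding noise is due to Jin, Karmarkar, Sidford and Wang \cite{JKSW}. Multi-level sketching for linear systems appears in \cite{DMY}. The cleaning step in Lemma~\ref{lem:sim} is modeled on the density-restoring step of lifting theorems \cite{GPW}. Passing from Lemma~\ref{lem:clean} to nearly Haar moments is the usual construction of designs from tensor product expanders \cite{HL}.

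Some cases remain open. The lower bound needs polylogarithmically many nodes and the condition $(p+q)\sqrt{\kappa/n}\le n^{1/6}$. We expect the first term of $B^*$ to remain necessary until it reaches $n^2$, but we have not proved this. We have treated only square data matrices and grid layouts. Finally, we count total bits, and the procedure does not balance the work at its leaves among the nodes.

\begin{thebibliography}{99}\small
\bibitem{KA} D. Alistarh and J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\bibitem{AZ} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. arXiv:1603.05953.
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.
\bibitem{BS} Z. Bai and J. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.}, 2004.
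\bibitem{BDHS} G. Ballard, J. Demmel, O. Holtz and O. Schwartz. Minimizing communication in numerical linear algebra. \emph{SIAM J. Matrix Anal. Appl.}, 2011.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{DEM} M. Derezi\'nski, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{DMY} M. Derezi\'nski, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA, 2025.
\bibitem{DFDM} A. Devarakonda, K. Fountoulakis, J. Demmel and M. Mahoney. Avoiding communication in primal and dual block coordinate descent methods. arXiv:1612.04003.
\bibitem{DE} P. Diaconis and S. Evans. Linear functionals of eigenvalues of random matrices. \emph{Trans. AMS}, 2001.
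\bibitem{FGKS} R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. ICML, 2015.
\bibitem{Gha} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
\bibitem{Gin} J. Ginibre. Statistical ensembles of complex, quaternion, and real matrices. \emph{J. Math. Phys.}, 1965.
\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
\bibitem{HL} A. Harrow and R. Low. Efficient quantum tensor product expanders and $k$-designs. RANDOM, 2009.
\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 1970.
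\bibitem{MM} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.}, 2013.
\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NIPS, 2011.
\bibitem{SZ} S. Shalev-Shwartz and T. Zhang. Accelerated mini-batch stochastic dual coordinate ascent. arXiv:1305.2581.
\bibitem{SSZ} O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
\bibitem{TL} J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 1987.
\bibitem{VWW} S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. SODA, 2020.
\bibitem{XYLC} L. Xiao, A. W. Yu, Q. Lin and W. Chen. DSCOVR: Randomized primal-dual block coordinate algorithms for asynchronous distributed optimization. \emph{JMLR}, 2019.
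\bibitem{CLZ} Z. Chen, L. Luo and Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. arXiv:1612.00599.
\end{thebibliography}

\end{document}
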